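# Metropolis-Hastings with Sparsely Averaged Acceptance Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a state-space model with $T$ observations, the Metropolis-Hastings acceptance ratio can be averaged over all paths through the $M$ particles of a conditional particle filter (MHAAR-RB), or over $N$ sampled paths (MHAAR-S). We determine, up to constants, the worst-case cost of the speed-up that such averaging seeks. We work with strongly mixing models that have a scalar parameter, a posterior density bounded above and below, and missing information at most $\kappa/T$ per time step, where $4\le\kappa\le T$. To reach a right spectral gap of $S/\kappa$ on this class, MHAAR-S needs $N$ exponential in $S$. MHAAR-RB needs $M$ at least of order $S$, so its recursion costs at least order $S^2T$. We construct an exact algorithm which gives each particle two parents and averages over the paths of the resulting graph. It reaches the same gap with $O(ST)$ operations per iteration, for $S$ between $1$ and a constant multiple of $\kappa$. Once $S$ exceeds a constant, this order is optimal among all reversible kernels with black-box access to the model. The main tool is an explicit variance bound for the sparse average, valid under strong mixing for sufficiently close parameter values.

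*Keywords: Averaged acceptance ratios; Conditional sequential Monte Carlo; Lower bounds; Missing information; Particle MCMC; Spectral gap; State-space models.*

## 1 Introduction

Consider a latent Markov chain $z=z_{1:T}$ on a space $\mathsf Z$, with transition density $f_\theta$ and observation densities $g_{t,\theta}(z_t):=g_\theta(z_t,y_t)$, all strictly positive. We write the initial density as $f_\theta(z_0,\cdot)$ for a dummy state $z_0$, and set

$$p_\theta(z):=\prod_{t=1}^Tf_\theta(z_{t-1},z_t)g_{t,\theta}(z_t),\qquad \ell_\theta:=\int p_\theta(z)\,\mathrm dz,\qquad \pi_\theta:=p_\theta/\ell_\theta .$$

For a positive prior density $\eta$, the posterior is $\pi(\theta,z)=\pi(\theta)\pi_\theta(z)$ with $\pi(\theta)\propto\eta(\theta)\ell_\theta$. Let $q$ be a proposal density with symmetric support. The marginal Metropolis-Hastings (MH) kernel $P$ has acceptance ratio

$$r(\theta,\vartheta):=\rho(\theta,\vartheta)\frac{\ell_\vartheta}{\ell_\theta},\qquad \rho(\theta,\vartheta):=\frac{\eta(\vartheta)q(\vartheta,\theta)}{\eta(\theta)q(\theta,\vartheta)},$$

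which usually cannot be computed. Keeping $z$ in the state of the sampler removes this difficulty. The sampler is then slow whenever $z$ says much more about $\theta$ than the data do (Liu et al., 1994).

Andrieu, Yıldırım, Doucet and Chopin (2021), hereafter AYDC, address this with MH with Averaged Acceptance Ratios (MHAAR). We ask how much speed such averaging can buy for a given amount of computation. As in AYDC, the speed of a kernel $\Pi$ with invariant law $\pi$ is measured by

$$\mathrm{Gap}_R(\Pi):=\inf_F\frac{\mathcal E_\Pi(F)}{\mathrm{var}_\pi(F)}\le2,\qquad \mathcal E_\Pi(F):=\frac12\int\pi(\mathrm dx)\Pi(x,\mathrm dx')[F(x)-F(x')]^2 .$$

The following family will serve as a running example. We write $[n]:=\{1,\dots,n\}$.

**Example 1 (Sign models).** Fix $4\le\kappa\le T$ and put

$$\omega:=\sqrt{\kappa/(4T)}\le\tfrac12,\qquad b:=2/\sqrt{\kappa T}\le\tfrac12.$$

Let $\mathsf Z$ be a finite set of even size at least $100\kappa T$, with the uniform law as reference measure. For $\sigma:\mathsf Z\to\{-1,1\}$ with mean $\bar\sigma$, take

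$$f_\theta\equiv1,\qquad g_{t,\theta}(z)=1+\omega\theta\sigma(z),$$

and the uniform prior on $\Theta=[-1,1]$. Then $\pi(\theta)\propto(1+\omega\theta\bar\sigma)^T$. The *sign models* are those with $|\bar\sigma|\le2b$, and a sign model is *balanced* if $\bar\sigma=0$. In a balanced model the data say nothing about $\theta$, while $z$ carries Fisher information of order $\kappa$.

### 1.1 Averaging over all paths

An iteration of MHAAR-RB (AYDC, Section 4.2.2) draws $\vartheta\sim q(\theta,\cdot)$ and a fair coin $c\in\{1,2\}$. If $c=1$, it runs conditional sequential Monte Carlo (cSMC; Andrieu et al., 2010) with $M$ particles and reference path $z$, at a parameter $\zeta=\zeta(\theta,\vartheta)$. The acceptance ratio is the average of

$$r_{z,u}:=r(\theta,\vartheta)\,\frac{\pi_\vartheta(u)\,\pi_\zeta(z)}{\pi_\zeta(u)\,\pi_\theta(z)}\tag{1}$$

over all $M^T$ paths $u$, weighted by their backward sampling probabilities (Whiteley, 2010). The likelihoods cancel in (1). The move for $c=2$ is the reverse of the move for $c=1$. Computing the average takes order $M^2T$ operations, and AYDC identify this cost as the obstacle to using large $M$.

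### 1.2 Averaging over sampled paths

Their remedy is MHAAR-S (AYDC, Section 4.2.3), which averages (1) over $N$ paths drawn by backward sampling, at cost $O(NMT)$. In their experiment, raising $N$ from 10 to 60 lowers the integrated autocorrelation time from about 2040 to about 1400. MHAAR-RB with the same number of particles gives about 470. We will show that slow improvement in $N$ is intrinsic to subsampling.

### 1.3 Contribution

In Section 2 we introduce *sparse MHAAR*. Each particle receives $K$ parents, and the ratio is averaged over the $MK^T$ paths of the resulting graph. The algorithm is exact for every $M$ and $K$ and costs $O(KMT)$. Under strong mixing, and for sufficiently close $\theta$ and $\vartheta$, two parents suffice for the log second moment of the normalised ratio to be $O(D/M)$. Here $D$ is a sum of one-step $\chi^2$ divergences between $\pi_\vartheta$ and $\pi_\theta$, and the constant does not depend on $T$.

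In Section 3 we prove lower bounds and compare the algorithms on a class $\mathcal C(T,\kappa)$, for $4\le\kappa\le T$. It consists of strongly mixing models on $\Theta=[-1,1]$ with posterior density bounded above and below, and with one-step divergences at most $\kappa(\theta-\vartheta)^2/T$. The table shows what it takes to guarantee $\mathrm{Gap}_R\ge S/\kappa$ on this class, for $S$ between a constant and a constant multiple of $\kappa$.

| Algorithm | Requirement | Work per iteration |
|---|---|---|
| MHAAR-S | $N\ge\exp(S/72-2)$ is necessary | at least $e^{\Omega(S)}T$ |
| MHAAR-RB, with its $M^2T$ recursion | $M\ge S/23$ is necessary | $\Omega(S^2T)$ |
| Sparse MHAAR, $K=1$ | $3M\ge\exp(S/72-2)$ is necessary | at least $e^{\Omega(S)}T$ |
| Sparse MHAAR, $K=2$ | $M=O(S)$ is sufficient | $O(ST)$ |
| Any reversible black-box kernel | $\Omega(ST)$ evaluations are necessary | $\Omega(ST)$ |

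That two backward links per particle can replace $M$ is the idea of the PaRIS smoother of Olsson and Westerborn (2017). Dau and Chopin (2023) proved non-asymptotic stability for general backward kernels, and Cardoso et al. (2022) combined PaRIS with cSMC. These works estimate expectations of additive functionals at a fixed parameter. An acceptance ratio is multiplicative, and it must also satisfy an exact change-of-measure identity. Matching a particle with several predecessors appears in Lin et al. (2005), and parameter updates that sum over ensembles of paths appear in Shestopaloff and Neal (2013).

At a fixed parameter and under strong mixing, Karjalainen et al. (2023) bound the $L^2$ convergence rate of cSMC with backward sampling by $O(M^{-1/2}\log^2M)$, uniformly in $T$. Parameter updates of cost $O(MT)$ were proposed by Yıldırım et al. (2018) and Corenflos (2025). To our knowledge, a speed-up proportional to $M$ has not been proved for them.

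Limits on averaging are known for pseudo-marginal algorithms (Sherlock et al., 2017) and for multiple proposals (Pozza and Zanella, 2024). The polylogarithmic limit in the latter paper concerns Gaussian random walks on log-concave targets, whereas our bound for MHAAR-S allows any proposal. Its mechanism is the exponential sample size of importance sampling (Chatterjee and Diaconis, 2018). Our black-box bound reduces sampling to a statistical problem, as Chatterji et al. (2020) do for stochastic gradients.

Proofs are given in the Appendices.

## 2 Averaging over a sparse particle graph

### 2.1 Conditional SMC with $K$ parents

A *vertex* is a pair $x=(a,v)\in[M]^K\times\mathsf Z$, consisting of $K$ parent indices and a value. The graph $\mathbf x=\mathbf x_{1:T}$ has layers $\mathbf x_t=(x_t^{(1)},\dots,x_t^{(M)})$, where $x_t^{(i)}=(a_{t,1:K}^{(i)},v_t^{(i)})$.

Fix $\zeta\in\Theta$. Put $v_0^{(i)}=z_0$ and $W_0^{(i)}=1/M$. For $t\ge1$, let $W_t$ be the probability vector with $W_t^{(i)}\propto g_{t,\zeta}(v_t^{(i)})$. Define

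$$m_t(a,\mathrm dv):=\Big(\prod_{l=1}^KW_{t-1}^{(a_l)}\Big)\frac1K\sum_{l=1}^Kf_\zeta\big(v_{t-1}^{(a_l)},v\big)\,\mathrm dv.$$

To sample from $m_t$, one draws $K$ parents from $W_{t-1}$ and propagates one of them, chosen uniformly.

> **Algorithm 1: $\mathrm{cSMC}_K(M,\zeta,z)$**
>
> 1. Draw $k_0$ uniformly from $[M]$.
> 2. For $t=1,\dots,T$:
>    - Draw $l_t$ uniformly from $[K]$. Form a vertex $x_t^*$ with value $z_t$, with parent $k_{t-1}$ in slot $l_t$, and with its other parents drawn independently from $W_{t-1}$.
>    - Draw $k_t$ uniformly from $[M]$ and set $x_t^{(k_t)}=x_t^*$. Draw the other $M-1$ vertices independently from $m_t$.
> 3. Return $\mathbf x$.

### 2.2 Sparse MHAAR

A *path* in $\mathbf x$ is an element $\mathbf k=(k_T,l_{1:T})$ of $[M]\times[K]^T$. It determines the indices $k_{t-1}=a_{t,l_t}^{(k_t)}$ and the trajectory $v^{(\mathbf k)}:=(v_1^{(k_1)},\dots,v_T^{(k_T)})$. For $\vartheta\in\Theta$ and a vertex $x_t^{(i)}=(a,v)$, define edge weights and path weights by

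$$\gamma_{t,\vartheta}(i,l):=\frac{f_\vartheta(v_{t-1}^{(a_l)},v)}{\sum_{j=1}^Kf_\zeta(v_{t-1}^{(a_j)},v)}\,\frac{g_{t,\vartheta}(v)}{g_{t,\zeta}(v)},\qquad w_\vartheta(\mathbf k):=W_T^{(k_T)}\prod_{t=1}^T\gamma_{t,\vartheta}(k_t,l_t).$$

The weights $w_\zeta$ sum to one. Our estimator of $\ell_\vartheta/\ell_\zeta$ is the average

$$R_{\zeta,\vartheta}(\mathbf x):=\sum_{\mathbf k}w_\vartheta(\mathbf k)=\sum_{\mathbf k}w_\zeta(\mathbf k)\frac{p_\vartheta(v^{(\mathbf k)})}{p_\zeta(v^{(\mathbf k)})}.\tag{2}$$

It equals $\sum_iW_T^{(i)}\beta_T(i)$, where

$$\beta_0\equiv1,\qquad\beta_t(i)=\sum_{l=1}^K\gamma_{t,\vartheta}(i,l)\,\beta_{t-1}\big(a_{t,l}^{(i)}\big).$$

This recursion takes $O(KMT)$ operations. A backward pass through the same sums draws a path with probability proportional to $w_\vartheta$.

> **Algorithm 2: Sparse MHAAR**
>
> **Input:** current state $(\theta,z)$.
>
> 1. Draw $\vartheta\sim q(\theta,\cdot)$ and $c$ uniformly from $\{1,2\}$. Set $\zeta=\theta$ if $c=1$ and $\zeta=\vartheta$ if $c=2$.
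> 2. Draw $\mathbf x\sim\mathrm{cSMC}_K(M,\zeta,z)$.
> 3. Set $\theta'=\vartheta$ with probability $\min\{1,\rho(\theta,\vartheta)R_{\zeta,\vartheta}(\mathbf x)/R_{\zeta,\theta}(\mathbf x)\}$. Otherwise set $\theta'=\theta$.
> 4. Draw $\mathbf k$ with probability proportional to $w_{\theta'}(\mathbf k)$ and return $(\theta',v^{(\mathbf k)})$.

We denote the kernel of Algorithm 2 by $\mathring P^{M,K}$. Let $\Lambda_\zeta^\vartheta$ be the law of $\mathbf x\sim\mathrm{cSMC}_K(M,\zeta,z)$ when $z\sim\pi_\vartheta$.

**Theorem 1.** *For all $M,K\ge1$,*

$$\frac{\mathrm d\Lambda_\zeta^\vartheta}{\mathrm d\Lambda_\zeta^\zeta}(\mathbf x)=\frac{\ell_\zeta}{\ell_\vartheta}R_{\zeta,\vartheta}(\mathbf x).$$

*If $z\sim\pi_\vartheta$, its conditional law given $\mathbf x$ is that of $v^{(\mathbf k)}$, with $\mathbf k$ drawn proportionally to $w_\vartheta$. The kernel $\mathring P^{M,K}$ is reversible with respect to $\pi(\theta,z)$.*

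The proof is in Appendix A.1.

### 2.3 Variance and spectral gap

The quantitative results of this section use a strong mixing condition.

**(A)** There are constants $A,G\ge1$ such that, for all $\theta$, $t$, $v\in\mathsf Z$ and all states $z',z''$ at time $t-1$,

$$f_\theta(z',v)\le Af_\theta(z'',v),\qquad g_{t,\theta}(v)\le G\int f_\theta(z',u)g_{t,\theta}(u)\,\mathrm du.$$

Put $M_0:=16A^2G$. The law $\pi_\theta$ is Markov, and we denote its transition kernels by $P_{t,\theta}$. We measure the effect of a change of parameter at time $t$ by

$$\delta_t^2(\theta,\vartheta):=\sup_{z'}\int(\psi_t(z',v)-1)^2P_{t,\theta}(z',\mathrm dv),\qquad\psi_t(z',\cdot):=\frac{\mathrm dP_{t,\vartheta}(z',\cdot)}{\mathrm dP_{t,\theta}(z',\cdot)}.$$

**Theorem 2.** *Assume (A), and let $K\ge2$ and $M\ge1$. Let $z\sim\pi_\theta$ and $\mathbf x\sim\mathrm{cSMC}_K(M,\theta,z)$.*

1. *If $\max_t\delta_t^2(\theta,\vartheta)\le1/(16A)$, then $L:=R_{\theta,\vartheta}(\mathbf x)\,\ell_\theta/\ell_\vartheta$ satisfies*
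$$\mathbb E[L]=1,\qquad\mathbb E[L^2]\le\exp\Big(\frac{M_0}{M}\sum_{t=1}^T\delta_t^2(\theta,\vartheta)\Big).$$
2. *For every $F\in L^2(\pi_\theta)$,*
$$\mathrm{var}\big(\mathbb E[F(z)\mid\mathbf x]\big)\le\frac{M_0}{2M}\,\mathrm{var}_{\pi_\theta}(F).$$

The proof, in Appendix A.2, follows the information that the graph holds about the reference path. The reference vertex is hidden among $M$ vertices, so a layer reveals only a fraction $O(1/M)$ of the information it carries. Its true parent is hidden among $K$ parents, so a fixed fraction of the inherited information is lost at each step. The second effect requires $K\ge2$.

**Remark 1.** The $\delta_t$ can be bounded directly from the model. Suppose that (A) holds and that

$$\Big|\log\frac{f_\vartheta\, g_{t,\vartheta}}{f_\theta\, g_{t,\theta}}\Big|\le\varepsilon\le\frac1{4A}$$

everywhere, for all $t$. Then $\delta_t\le4A\varepsilon$ (Appendix A.4). For models whose log densities are uniformly Lipschitz in the parameter, and for small $|\theta-\vartheta|$, the exponent in Theorem 2 is therefore $O(T|\theta-\vartheta|^2/M)$.

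**Remark 2.** Some restriction on $\delta_t$ is necessary. Take $f\equiv1$ and $g_{t,\theta}\equiv1$, and let $g_{t,\vartheta}$ be bounded with mean one and variance $\delta^2>K-1$. Every path then has weight $w_\theta=1/(MK^T)$. Keeping the diagonal terms in the square of (2) gives $\mathbb E[L^2]\ge(1+\delta^2)^T/(MK^T)$. This grows exponentially in $T$, at a rate that does not decrease with $M$.

Theorem 2 leads to a comparison with the marginal algorithm, proved in Appendix A.3.

**Theorem 3.** *Assume (A), and let $K\ge2$ and $M\ge M_0$. Suppose that $\max_t\delta_t^2(\theta,\vartheta)\le1/(16A)$ and $\sum_t\delta_t^2(\theta,\vartheta)\le D$ whenever $q(\theta,\vartheta)>0$. Then*

$$\tfrac1{24}\,e^{-M_0D/M}\,\mathrm{Gap}_R(P)\le\mathrm{Gap}_R(\mathring P^{M,K})\le\mathrm{Gap}_R(P).$$

## 3 The cost of a given speed-up

### 3.1 What two parents achieve

Fix $A\ge1$ and $G\ge3$. For $4\le\kappa\le T$, let $\mathcal C(T,\kappa)$ be the class of models on $\Theta=[-1,1]$ which satisfy (A) and

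$$\sup_\theta\pi(\theta)\le81\inf_\theta\pi(\theta),\qquad\delta_t^2(\theta,\vartheta)\le\frac\kappa T(\theta-\vartheta)^2\quad\text{for all }t,\theta,\vartheta.$$

The first condition fixes units in which the posterior spread is of order one. Any larger constant could replace 81. In these units, $\kappa$ bounds the information about $\theta$ that the latent path adds to the data.

**Example 2 (Example 1, ctd).** Every sign model belongs to $\mathcal C(T,\kappa)$. Condition (A) holds with $A=1$ and $G=3$. Since $|\omega\bar\sigma|\le2/T$ and $T\ge4$, the posterior density varies by a factor at most $((T+2)/(T-2))^T\le81$. Finally, $\delta_t^2$ is the $\chi^2$ divergence between two laws of the binary variable $\sigma(z_t)$. With $x=\omega\theta$ and $y=\omega\vartheta$,

$$\delta_t^2=\frac{(1-\bar\sigma^2)(x-y)^2}{(1-x^2)(1+y\bar\sigma)^2}\le\frac{(x-y)^2}{(1-x^2)(1-y^2)}\le\frac\kappa T(\theta-\vartheta)^2.$$

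Let $q_s$ be the random walk with increments uniform on $[-s,s]$, reflected at $\pm1$.

**Corollary 1.** *Let $K\ge2$, $M\ge M_0$, and $q=q_s$ with $s^2=\min\{1,M/\kappa\}/M_0$. There is a universal constant $c_0>0$ such that, for every model in $\mathcal C(T,\kappa)$,*

$$\mathrm{Gap}_R(\mathring P^{M,K})\ge\frac{c_0}{M_0}\min\Big\{1,\frac M\kappa\Big\}.$$

The proof is in Appendix A.3. For $1\le S\le c_0\kappa/M_0$, two parents thus give a gap of at least $S/\kappa$ at cost $O(ST)$.

### 3.2 Limits of MHAAR-S and MHAAR-RB

Write $\mathsf B(\mu,\nu):=\int\sqrt{\mathrm d\mu\,\mathrm d\nu}$ for the Bhattacharyya coefficient. Our first bound needs no mixing assumption.

**Theorem 4.** *Suppose that a non-constant $\varphi\in L^2(\pi)$ and a number $I>0$ satisfy*

$$\mathsf B(\pi_\theta,\pi_\vartheta)\le\exp\big(-I[\varphi(\theta)-\varphi(\vartheta)]^2/8\big)\quad\text{for all }\theta,\vartheta.$$

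*Then MHAAR-S with $\zeta(\theta,\vartheta)=\theta$ satisfies, for every $M$, $N$ and $q$,*

$$\mathrm{Gap}_R\le\frac{6+3\log N}{I\,\mathrm{var}_\pi(\varphi)}.$$

**Example 3 (A linear Gaussian model).** The experiment quoted in Section 1.2 concerns $Y_t=Z_t+\theta+\text{noise}$. The latent process is $Z\sim\mathcal N(0,\Sigma)$, the noise has variance $\sigma_y^2$, and the prior is $\mathcal N(0,\tau^2)$. Put $I_{\rm obs}:=\mathbf 1^\top(\Sigma+\sigma_y^2\mathrm{Id})^{-1}\mathbf 1$. The laws $\pi_\theta$ are Gaussian, with common covariance $V=(\Sigma^{-1}+\sigma_y^{-2}\mathrm{Id})^{-1}$ and means $\sigma_y^{-2}V(y-\theta\mathbf 1)$. The hypothesis of Theorem 4 therefore holds with equality for $\varphi(\theta)=\theta$ and

$$I=\sigma_y^{-4}\mathbf 1^\top V\mathbf 1=T/\sigma_y^2-I_{\rm obs}.$$

Hence MHAAR-S with $\zeta=\theta$ satisfies

$$\frac1{\mathrm{Gap}_R}\ge\frac{T/\sigma_y^2-I_{\rm obs}}{(I_{\rm obs}+\tau^{-2})(6+3\log N)}.$$

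As $\sigma_y\to0$, keeping the gap away from zero requires $N$ exponential in $\sigma_y^{-2}$, however many particles are used.

On a balanced sign model we can also treat every choice of $\zeta$, as well as the full average.

**Theorem 5.** *On a balanced sign model, the following bounds hold for every $q$ and $M$. For MHAAR-S and MHAAR-RB they hold for every choice of $\zeta(\cdot,\cdot)$.*

1. *MHAAR-S has $\mathrm{Gap}_R\le72(2+\log N)/\kappa$.*
2. *Sparse MHAAR with $K=1$ has $\mathrm{Gap}_R\le72(2+\log(3M))/\kappa$.*
3. *MHAAR-RB, and sparse MHAAR with any $K$, have $\mathrm{Gap}_R\le23M/\kappa$.*

Theorems 4 and 5 are proved in Appendix B.1. The proofs use only the stationary law of two successive values of $\theta$, so they are unaffected by the optional refreshments of $z$ in AYDC. By Corollary 1 and part 3, using all $M^2$ edges between layers improves the worst-case gap by at most a constant factor over using $2M$ edges, once $M\ge M_0$.

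### 3.3 A limit for all black-box algorithms

A *black-box algorithm* for the sign models is a randomised procedure which knows $T$, $\kappa$ and $\mathsf Z$. It learns about $\sigma$ only by reading its values at adaptively chosen points. One read at $v$ reveals $g_{t,\theta}(v)$ for all $t$ and $\theta$, and all other computation is free.

**Theorem 6.** *Let $4\le\kappa\le T$.*

1. *Suppose that, on every sign model, a black-box algorithm makes at most $n$ reads and returns a value whose law is within $1/50$ of $\pi(\mathrm d\theta)$ in total variation. Then $n\ge\kappa T/200$.*
2. *Suppose that, on every sign model, a black-box algorithm implements a $\pi$-reversible kernel on $(\theta,z)$ with at most $n$ reads per iteration. Then on some sign model*
$$\mathrm{Gap}_R\le C\,\frac{n+T}{\kappa T},$$
*where $C$ is a universal constant.*

The proof is in Appendix B.2. A gap of $S/\kappa$ on all of $\mathcal C(T,\kappa)$ thus requires $n\ge(S/C-1)T$, which matches Corollary 1.

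## 4 Discussion

On $\mathcal C(T,\kappa)$, the work per iteration of two-parent MHAAR divided by its gap is $O(\kappa T)$ for all $M_0\le M\le\kappa$. By Theorem 6, no reversible black-box kernel that spends at least $T$ operations per iteration has a smaller worst-case order. Averaging therefore cannot lower the order of the total work in the worst case. It can replace about $M$ successive iterations by a single iteration on $M$ particles, whose work within each layer is parallelisable. The sparse average does this at a constant-factor cost. The general MHAAR-RB recursion pays a further factor $M$, and MHAAR-S pays an exponential one.

Our positive results require (A), which excludes Example 3. They concern the right spectral gap rather than convergence from an arbitrary starting point, and the constants have not been optimised. Theorem 6 is a worst-case statement, so smoothness in the latent variable or a good reparametrisation may allow faster algorithms for particular models. Extending Theorem 2 to models with unbounded density ratios remains open.

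## A Proofs for sparse MHAAR

### A.1 Proof of Theorem 1

Let $z\sim\pi_\vartheta$, and let $\mathbf k$ be the path along which Algorithm 1 places $z$. The joint density of $(\mathbf x,\mathbf k)$ is

$$\frac{\pi_\vartheta(v^{(\mathbf k)})}{M^{T+1}K^T}\prod_{t=1}^T\Big\{\prod_{l\ne l_t}W_{t-1}^{(a_{t,l}^{(k_t)})}\prod_{i\ne k_t}m_t(x_t^{(i)})\Big\}.$$

With $\Psi(\mathbf x):=\prod_{t,i}m_t(x_t^{(i)})$, this equals

$$\Psi(\mathbf x)\,\frac{\pi_\vartheta(v^{(\mathbf k)})}{M^{T+1}}\prod_{t=1}^T\Big\{W_{t-1}^{(k_{t-1})}\sum_{l=1}^Kf_\zeta\big(v_{t-1}^{(a_{t,l}^{(k_t)})},v_t^{(k_t)}\big)\Big\}^{-1}.$$

Put $\hat\ell(\mathbf x):=\prod_tM^{-1}\sum_ig_{t,\zeta}(v_t^{(i)})$. By the definition of the weights,

$$\prod_{t=0}^TW_t^{(k_t)}=M^{-(T+1)}\,\hat\ell(\mathbf x)^{-1}\prod_{t=1}^Tg_{t,\zeta}(v_t^{(k_t)}).$$

The joint density is therefore $\Psi(\mathbf x)\hat\ell(\mathbf x)w_\vartheta(\mathbf k)/\ell_\vartheta$. Neither $\Psi$ nor $\hat\ell$ depends on $\vartheta$, and $R_{\zeta,\zeta}=1$. This proves the first two claims.

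At stationarity, $\xi:=(\theta,\vartheta,c,\mathbf x)$ has law $\frac12\pi(\mathrm d\theta)q(\theta,\mathrm d\vartheta)\Lambda_\zeta^\theta(\mathrm d\mathbf x)$. The involution $\xi\mapsto(\vartheta,\theta,3-c,\mathbf x)$ leaves $\zeta$ unchanged. Its MH ratio is

$$r(\theta,\vartheta)\frac{\mathrm d\Lambda_\zeta^\vartheta}{\mathrm d\Lambda_\zeta^\theta}=\rho(\theta,\vartheta)\frac{R_{\zeta,\vartheta}}{R_{\zeta,\theta}}.$$

Step 3 of Algorithm 2 is thus a reversible kernel $Q$ on $\xi$. Define $JF(\xi):=\mathbb E[F(\theta,z)\mid\xi]$. Steps 1 and 2 draw $\xi$ given $(\theta,z)$, and step 4 draws $(\theta,z)$ given the updated $\xi$. Hence

$$\mathring P^{M,K}=J^*QJ,\tag{3}$$

which is self-adjoint. ∎

### A.2 Proof of Theorem 2

We omit $\theta$ from the notation. Define $H_T:=1$, $h_t:=g_tH_t$ and $H_{t-1}(z'):=\int f(z',v)h_t(v)\,\mathrm dv$. Then

$$P_t(z',\mathrm dv)=\frac{f(z',v)h_t(v)}{H_{t-1}(z')}\,\mathrm dv.$$

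By (A), $\sup H_t\le A\inf H_t$ and $H_{t-1}\ge\inf H_t\cdot\sup g_t/G$. Consequently

$$\sup h_t\le AG\inf H_{t-1}.\tag{4}$$

Layer $t$ depends on $z$ only through $z_{1:t}$. We may therefore draw $z_t\sim P_t(z_{t-1},\cdot)$ at the start of the $t$-th pass through the loop of Algorithm 1. Define

$$\mathcal X_t:=\sigma(\mathbf x_{1:t}),\qquad\mathcal F_t:=\mathcal X_t\vee\sigma(k_t),\qquad\mathcal G_t:=\mathcal X_{t-1}\vee\sigma(x_t^*).$$

The construction has two properties.

* **(P1)** The law of $(l_t,x_t^*)$, given everything drawn up to time $t-1$, depends only on $\mathcal F_{t-1}$. Under this law $z_t\sim P_t(v_{t-1}^{(k_{t-1})},\cdot)$.
* **(P2)** Given $\mathcal X_{t-1}$, the index $k_t$ and the $M-1$ other vertices of layer $t$ are independent of $(z_{1:t},x_t^*)$.

**Lemma 1.** *For $t\ge0$, $\mathbb P(k_t=j\mid\mathcal X_t)\propto W_t^{(j)}H_t(v_t^{(j)})$. For $t\ge1$, put $Z_t:=\sum_jW_{t-1}^{(j)}H_{t-1}(v_{t-1}^{(j)})$. Then*

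$$\mathbb P\big(l_t=l,\ x_t^*\in(a,\mathrm dv)\mid\mathcal X_{t-1}\big)=\frac1{KZ_t}\Big(\prod_{j=1}^KW_{t-1}^{(a_j)}\Big)f\big(v_{t-1}^{(a_l)},v\big)h_t(v)\,\mathrm dv.\tag{5}$$

*Proof.* The first claim holds at $t=0$. If it holds at $t-1$, then (P1) and the formula for $P_t$ give (5). Summing over $l$ shows that the conditional law $m_t^*$ of $x_t^*$ has density $h_t(v)/Z_t$ with respect to $m_t$. By (P2) and Bayes' formula, $\mathbb P(k_t=j\mid\mathcal X_t)\propto h_t(v_t^{(j)})$. This is the first claim at $t$. ∎

The next proof uses the mixture decomposition behind the "clones" argument of Feldman et al. (2020).

**Lemma 2.** *If $U\in L^2$ is $\mathcal G_t$-measurable and $\mathbb E[U\mid\mathcal X_{t-1}]=0$, then*

$$\mathbb E\big[\mathbb E[U\mid\mathcal X_t]^2\big]\le\frac{AG}M\,\mathbb E[U^2].$$

*Proof.* Condition on $\mathcal X_{t-1}$ and write $U=\phi(x_t^*)$, so that $m_t^*(\phi)=0$. Put $\epsilon:=1/(AG)$. By (4), $m_t=\epsilon m_t^*+(1-\epsilon)m'$ for a probability measure $m'$. Generate the $M-1$ other vertices from this mixture. Let $\mathcal I$ consist of $k_t$ and the indices of the vertices drawn from the component $m_t^*$.

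Given $\mathcal I$, the vertices indexed by $\mathcal I$ are independent with law $m_t^*$. The index $k_t$ is uniform on $\mathcal I$ and independent of the layer. Hence

$$\mathbb E[U\mid\mathcal X_t,\mathcal I]=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\phi(x_t^{(i)}),$$

and its second moment given $\mathcal I$ is $m_t^*(\phi^2)/|\mathcal I|$. Since $|\mathcal I|-1$ is $\mathrm{Bin}(M-1,\epsilon)$,

$$\mathbb E\big[|\mathcal I|^{-1}\big]=\frac{1-(1-\epsilon)^M}{M\epsilon}\le\frac{AG}M.$$

Jensen's inequality removes the conditioning on $\mathcal I$. ∎

**Lemma 3.** *Let $K\ge2$. If $V\in L^2$ is $\mathcal F_{t-1}$-measurable and $\mathbb E[V\mid\mathcal X_{t-1}]=0$, then*

$$\mathbb E\big[(V-\mathbb E[V\mid\mathcal G_t])^2\big]\ge\frac1{2A}\,\mathbb E[V^2].$$

*Proof.* Condition on $\mathcal X_{t-1}$. Write $W=W_{t-1}$, $x_t^*=(a,v)$ and $V=\phi(k_{t-1})=\phi(a_{l_t})$. Put

$$\underline f(v):=\min_jf(v_{t-1}^{(j)},v),\qquad\underline H:=\int\underline f(v)h_t(v)\,\mathrm dv.$$

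In (5), bound $f$ below by $\underline f$. For fixed $(a,v)$, the function $y\mapsto\sum_l(\phi(a_l)-y)^2$ is minimised at $\bar\phi(a):=K^{-1}\sum_l\phi(a_l)$. The conditional expectation of $(V-\mathbb E[V\mid\mathcal G_t])^2$ is therefore at least

$$\frac{\underline H}{Z_t}\sum_a\Big(\prod_jW^{(a_j)}\Big)\frac1K\sum_l\big(\phi(a_l)-\bar\phi(a)\big)^2=\frac{\underline H}{Z_t}\Big(1-\frac1K\Big)\mathrm{var}_W(\phi).$$

On the other hand, (A) gives $H_{t-1}(v_{t-1}^{(j)})\le A\underline H$. By Lemma 1, the conditional variance of $V$ is at most

$$\sum_j\frac{W^{(j)}H_{t-1}(v_{t-1}^{(j)})}{Z_t}\big(\phi(j)-W(\phi)\big)^2\le\frac{A\underline H}{Z_t}\,\mathrm{var}_W(\phi).$$

Compare the two bounds and take expectations. ∎

Now fix $F\in L^2(\pi_\theta)$ and define

$$D_t:=\mathbb E[F(z)\mid z_{1:t}],\qquad U_t:=\mathbb E[D_t\mid\mathcal F_t],\qquad L_t:=\mathbb E[D_t\mid\mathcal X_t],$$

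$$\Delta_t:=\mathbb E[D_t-D_{t-1}\mid\mathcal F_{t-1}\vee\mathcal G_t].$$

Thus $L_0=\pi_\theta(F)$ and $L_T=\mathbb E[F(z)\mid\mathbf x]$. Put

$$u_t:=\mathbb E[L_t^2],\qquad d_t:=\mathbb E[(U_t-L_{t-1})^2],\qquad d_t':=\mathbb E[(U_t-L_t)^2],$$

with $d_0=d_0'=0$.

**Lemma 4.** *For $1\le t\le T$, we have $d_t'\le d_t$ and*

$$0\le u_t-u_{t-1}\le\frac{AG}Md_t,\qquad d_t\le\Big(1-\frac1{4A}\Big)d_{t-1}'+2\,\mathbb E[\Delta_t^2].\tag{6}$$

*Proof.* By (P2), $U_t=\mathbb E[D_t\mid\mathcal G_t]$. By (P1),

$$\mathbb E[D_t\mid\mathcal F_{t-1}]=U_{t-1}=\mathbb E[D_{t-1}\mid\mathcal F_{t-1}\vee\mathcal G_t].\tag{7}$$

It follows that $\mathbb E[U_t\mid\mathcal X_{t-1}]=L_{t-1}$. Also $\mathbb E[U_t\mid\mathcal X_t]=L_t$. Orthogonality gives $u_t-u_{t-1}=\mathbb E[(L_t-L_{t-1})^2]$ and $d_t=d_t'+u_t-u_{t-1}$. In particular $d_t'\le d_t$. Lemma 2, applied to $U_t-L_{t-1}$, gives the first part of (6).

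For the second part, put $V:=U_{t-1}-L_{t-1}$ and let $\Gamma$ denote conditional expectation given $\mathcal G_t$. By (7), $\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=0$ and $U_t-L_{t-1}=\Gamma(V+\Delta_t)$. In particular, $V$ and $\Delta_t$ are orthogonal. Using $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$ in $L^2$,

$$\begin{aligned}d_t&=\|V\|^2+\|\Delta_t\|^2-\|(\mathrm{Id}-\Gamma)(V+\Delta_t)\|^2\\&\le\|V\|^2-\tfrac12\|(\mathrm{Id}-\Gamma)V\|^2+2\|\Delta_t\|^2.\end{aligned}$$

Since $\|V\|^2=d_{t-1}'$, Lemma 3 completes the proof. ∎

*Proof of Theorem 2.* We begin with part 2. By Jensen's inequality,

$$\sum_t\mathbb E[\Delta_t^2]\le\sum_t\mathbb E[(D_t-D_{t-1})^2]=\mathrm{var}_{\pi_\theta}(F).$$

Summing the last inequality of (6) gives $\sum_td_t\le8A\,\mathrm{var}_{\pi_\theta}(F)$. Hence

$$\mathrm{var}(L_T)=u_T-u_0\le\frac{8A^2G}M\,\mathrm{var}_{\pi_\theta}(F).$$

For part 1, take $F=\pi_\vartheta/\pi_\theta=\prod_t\psi_t(z_{t-1},z_t)$. Its second moment is at most $\prod_t(1+\delta_t^2)$, so it lies in $L^2$. We have $u_0=1$, and $L_T=L$ by Theorem 1. In particular $\mathbb E[L]=1$.

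Here $D_t=D_{t-1}\psi_t(z_{t-1},z_t)$, and the last factor is $\mathcal F_{t-1}\vee\mathcal G_t$-measurable. By (7), $\Delta_t=U_{t-1}(\psi_t(z_{t-1},z_t)-1)$. By (P1),

$$\mathbb E[\Delta_t^2]\le\delta_t^2\,\mathbb E[U_{t-1}^2]=\delta_t^2(u_{t-1}+d_{t-1}').$$

Put $\alpha:=1-1/(8A)$. Since $2\delta_t^2\le1/(8A)$, (6) yields $d_t\le\alpha d_{t-1}+2\delta_t^2u_{t-1}$. The sequence $u_t$ is non-decreasing, so

$$d_t\le2u_{t-1}\sum_{s\le t}\alpha^{t-s}\delta_s^2.$$

Substituting this into the first part of (6) gives

$$\log u_T\le\frac{2AG}M\sum_{t=1}^T\sum_{s\le t}\alpha^{t-s}\delta_s^2\le\frac{16A^2G}M\sum_{s=1}^T\delta_s^2.\qquad∎$$

### A.3 Proofs of Theorem 3 and Corollary 1

Every MHAAR kernel $\Pi$ in this paper comes from an involution that exchanges $\theta$ with $\vartheta$ and $c=1$ with $c=2$. The two values of $c$ therefore contribute equally to the Dirichlet form of a function $\varphi$ of $\theta$ alone. Let $\hat r$ be the acceptance ratio used when $c=1$. Then

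$$\mathcal E_\Pi(\varphi)=\frac12\int\pi(\mathrm d\theta)q(\theta,\mathrm d\vartheta)\,\mathbb E[\min\{1,\hat r\}]\,[\varphi(\theta)-\varphi(\vartheta)]^2,\tag{8}$$

where the expectation is over $z\sim\pi_\theta$ and the auxiliary variables.

*Proof of Theorem 3.* Write $\mathcal E$ for the Dirichlet form of $\mathring P^{M,K}$. Here $\hat r=rL$. The upper bound follows from (8) and Jensen's inequality.

For $u\ge1$ and $x\ge0$, we have $\min\{1,x\}\ge x/u-x^2/(4u^2)$. Taking $u=\mathbb E[L^2]$ and using Theorem 2(1) gives

$$\mathbb E[\min\{1,L\}]\ge\frac3{4u}\ge\frac34e^{-M_0D/M}.$$

Since $\min\{1,rL\}\ge\min\{1,r\}\min\{1,L\}$, equation (8) yields

$$\mathcal E_Q(\varphi)=\mathcal E(\varphi)\ge\lambda\,\mathrm{var}_\pi(\varphi),\qquad\lambda:=\tfrac34e^{-M_0D/M}\,\mathrm{Gap}_R(P)\le\tfrac32.$$

Decompose a general $F\in L^2(\pi)$ as $F=\varphi+F_0$, where $\varphi(\theta):=\pi_\theta(F(\theta,\cdot))$. Apply Theorem 2(2) when $c=1$ and Jensen's inequality when $c=2$. As $M\ge M_0$, this gives $\|JF_0\|^2\le\frac34\|F_0\|^2$. By (3),

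$$\mathcal E(F)=\|F_0\|^2-\|JF_0\|^2+\mathcal E_Q(JF)\ge\tfrac14\|F_0\|^2+\mathcal E_Q(JF).$$

Since $\varphi=JF-JF_0$ and $\mathcal E_Q(JF_0)\le2\|JF_0\|^2$, we also have $\mathcal E_Q(\varphi)\le2\mathcal E_Q(JF)+3\|F_0\|^2$. Therefore

$$\lambda\,\mathrm{var}_\pi(F)=\lambda\,\mathrm{var}_\pi(\varphi)+\lambda\|F_0\|^2\le2\mathcal E_Q(JF)+\tfrac92\|F_0\|^2\le18\,\mathcal E(F).\qquad∎$$

*Proof of Corollary 1.* The kernel $q_s$ is symmetric and moves by at most $s\le1$. Writing $\varpi=3.14\ldots$, the functions $\cos(j\varpi(\theta+1)/2)$, $j\ge0$, form a complete set of eigenfunctions. For $j\ge1$ the eigenvalues are $\sin(jx)/(jx)$, where $x=\varpi s/2$. The largest of these occurs at $j=1$. The gap of $q_s$ is thus at least $x^2/6-x^4/120\ge s^2/3$.

Comparing Dirichlet forms and variances under $\pi$ and under the uniform law gives $\mathrm{Gap}_R(P)\ge s^2/243$. For every proposed pair,

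$$\delta_t^2\le\frac{\kappa s^2}T\le\frac1{M_0}\le\frac1{16A},\qquad\sum_t\delta_t^2\le\kappa s^2\le\frac M{M_0}.$$

Theorem 3 gives the claim with $c_0=1/(24\cdot243\,e)$. ∎

### A.4 Proof of the bound in Remark 1

Let $s_t(z',v)$ be the log ratio in the remark. Put $b_t:=\log(H_{t,\vartheta}/H_{t,\theta})$ and write $\operatorname{osc}:=\sup-\inf$. Then $b_T=0$ and

$$e^{b_{t-1}(z')}=\int e^{s_t(z',v)+b_t(v)}P_{t,\theta}(z',\mathrm dv).$$

For $y\in[0,1]$, the derivative in $y$ of $\log\int e^{yb_t}\,\mathrm dP_{t,\theta}(z',\cdot)$ is the mean of $b_t$ under the law with density proportional to $f_\theta(z',\cdot)h_{t,\theta}e^{yb_t}$. Consider these laws for two values of $z'$. By (A), both dominate $1/A$ times the one with the larger normalising constant. Their total variation distance is therefore at most $1-1/A$. Integrating over $y$ gives

$$\operatorname{osc}b_{t-1}\le2\varepsilon+(1-1/A)\operatorname{osc}b_t,$$

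so $\operatorname{osc}b_t\le2A\varepsilon$ for all $t$.

Now $\log\psi_t(z',v)=s_t(z',v)+b_t(v)-b_{t-1}(z')$ has oscillation in $v$ at most $4A\varepsilon\le1$. As $\psi_t(z',\cdot)$ has mean one, its range has length at most $e^{4A\varepsilon}-1\le8A\varepsilon$. Its standard deviation is at most half of this. ∎

## B Proofs of the lower bounds

### B.1 Proofs of Theorems 4 and 5

By the Cauchy-Schwarz inequality,

$$\int\pi(\mathrm d\theta)q(\theta,\mathrm d\vartheta)\sqrt{r(\theta,\vartheta)}\le1.\tag{9}$$

For numbers $r_i\ge0$ and weights $w_i\ge1/N$, we also have

$$\Big(\sum_iw_ir_i\Big)^{1/2}\le\sum_i\sqrt{w_ir_i}\le\sqrt N\sum_iw_i\sqrt{r_i}.\tag{10}$$

**Lemma 5.** *In the setting of (8), suppose that $N\ge1$ and that, for all $\theta,\vartheta$,*

$$\mathbb E\big[\sqrt{\hat r}\big]\le\sqrt{Nr(\theta,\vartheta)}\,\exp\big(-I[\varphi(\theta)-\varphi(\vartheta)]^2/8\big).$$

*Then $\mathcal E_\Pi(\varphi)\le(6+3\log N)/I$.*

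*Proof.* Put $y:=I[\varphi(\theta)-\varphi(\vartheta)]^2$ and $y_0:=8+4\log N$. Bound $\min\{1,\hat r\}$ by $1$ when $y\le y_0$, and by $\sqrt{\hat r}$ otherwise. The function $ye^{-y/8}$ decreases on $[8,\infty)$, and $\sqrt Ne^{-y_0/8}=1/e$. Hence

$$y\,\mathbb E[\min\{1,\hat r\}]\le y_0\big(1+\sqrt r/e\big).$$

By (8) and (9), $\mathcal E_\Pi(\varphi)\le(1+1/e)y_0/(2I)\le(6+3\log N)/I$. ∎

*Proof of Theorem 4.* When $\zeta=\theta$, each sampled path $u$ has marginal law $\pi_\theta$, because cSMC with backward sampling preserves $\pi_\theta$. Moreover $r_{z,u}=r\,\pi_\vartheta(u)/\pi_\theta(u)$. By (10),

$$\mathbb E\big[\sqrt{\hat r}\big]\le\sqrt{Nr}\,\mathsf B(\pi_\theta,\pi_\vartheta).$$

Apply Lemma 5 and divide by $\mathrm{var}_\pi(\varphi)$. ∎

*Proof of Theorem 5.* The marginal posterior is uniform, so $\varphi(\theta)=\theta$ has variance $1/3$. We have $\pi_\theta=\mu_\theta^{\otimes T}$, where $\mu_\theta$ has density $1+\omega\theta\sigma$. Put $x:=\omega|\theta-\vartheta|\le1$. The total variation distance between $\mu_\theta$ and $\mu_\vartheta$ is $x/2$, so

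$$\mathsf B(\mu_\theta,\mu_\vartheta)\le\sqrt{1-x^2/4}\le1-x^2/8.\tag{11}$$

Put $F_\theta:=\pi_\theta/\pi_\zeta$, and write $\mathbb E_\zeta$ for expectations when $z\sim\pi_\zeta$. In this model, cSMC with backward sampling acts independently at each time. It adds $M-1$ uniform values to $z_t$, and selects one of the $M$ values with probability proportional to $g_{t,\zeta}$. Under $\mathbb E_\zeta$, the reference path $z$ and a sampled path $u$ are therefore conditionally i.i.d. given the unordered sets of values, which we denote by $\mathbf v$.

*Part 1.* By (1) and (10),

$$\mathbb E\big[\sqrt{\hat r}\big]\le\sqrt{Nr}\;\mathbb E_\zeta\Big[\sqrt{F_\theta(z)F_\vartheta(u)}\Big].$$

The last expectation factorises over $t$. Let $\phi_\theta:=(\mu_\theta/\mu_\zeta)^{1/2}$. This is a unit vector in $L^2(\mu_\zeta)$ and an affine function of $\sigma$. Being conditionally i.i.d., $\sigma(z_t)$ and $\sigma(u_t)$ have a correlation $\lambda\in[0,1]$. Each factor therefore equals

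$$\lambda\langle\phi_\theta,\phi_\vartheta\rangle+(1-\lambda)\langle\phi_\theta,1\rangle\langle\phi_\vartheta,1\rangle.$$

Here $\langle\phi_\theta,\phi_\vartheta\rangle=\mathsf B(\mu_\theta,\mu_\vartheta)$, and

$$\langle\phi_\theta,1\rangle\langle\phi_\vartheta,1\rangle\le\tfrac14\|\phi_\theta+\phi_\vartheta\|^2=\tfrac12\big(1+\mathsf B(\mu_\theta,\mu_\vartheta)\big).$$

By (11), each factor is at most $1-x^2/16$. Their product is at most $\exp(-\kappa(\theta-\vartheta)^2/64)$. Lemma 5 with $I=\kappa/8$ proves the claim.

*Part 2.* When $K=1$, the average (2) is over $M$ paths with weights $W_T^{(i)}\ge1/(3M)$. By Theorem 1, a path selected with these weights has law $\pi_\theta$. Hence (10) gives

$$\mathbb E\big[\sqrt{\hat r}\big]\le\sqrt{3Mr}\;\mathsf B(\mu_\theta,\mu_\vartheta)^T.$$

Use (11) and Lemma 5, with $N=3M$ and $I=\kappa/8$.

*Part 3.* For MHAAR-RB, $\hat r=r\,\mathbb E_\zeta[F_\vartheta(z)\mid\mathbf v]/F_\theta(z)$. By Jensen's inequality,

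$$\mathbb E\big[\sqrt{\hat r}\big]\le\sqrt r\;\mathbb E_\zeta\Big[\sqrt{\mathbb E_\zeta[F_\theta(z)\mid\mathbf v]\,\mathbb E_\zeta[F_\vartheta(z)\mid\mathbf v]}\Big].$$

The last expectation is the Bhattacharyya coefficient between the laws of $\mathbf v$ under $z\sim\pi_\theta$ and under $z\sim\pi_\vartheta$. For sparse MHAAR, Theorem 1 gives $\mathbb E[\sqrt{\hat r}]=\sqrt r\,\mathsf B(\Lambda_\theta^\theta,\Lambda_\theta^\vartheta)$.

In both cases, the coefficient can only increase if we retain just the sums $X_t:=\sum_i\sigma(v_t^{(i)})$. Under $z\sim\pi_\theta$ these are i.i.d., with a law $\nu_\theta$ of mean $\omega\theta$ and variance at most $M$. With $\bar x:=\omega(\theta+\vartheta)/2$, the Cauchy-Schwarz inequality gives

$$\begin{aligned}x^2&\le\sum_j\big(\sqrt{\nu_\theta(j)}-\sqrt{\nu_\vartheta(j)}\big)^2\cdot\sum_j(j-\bar x)^2\big(\sqrt{\nu_\theta(j)}+\sqrt{\nu_\vartheta(j)}\big)^2\\&\le2\big(1-\mathsf B(\nu_\theta,\nu_\vartheta)\big)(4M+x^2).\end{aligned}$$

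Thus $\mathsf B(\nu_\theta,\nu_\vartheta)\le1-x^2/(10M)$, and

$$\mathbb E\big[\sqrt{\hat r}\big]\le\sqrt r\,\exp\Big(-\frac{\kappa(\theta-\vartheta)^2}{40M}\Big).$$

By (8) and (9),

$$\mathcal E_\Pi(\varphi)\le\frac12\sup_{y\ge0}ye^{-\kappa y/(40M)}=\frac{20M}{e\kappa}.$$

The gap is therefore at most $60M/(e\kappa)\le23M/\kappa$. ∎

### B.2 Proof of Theorem 6

*Part 1.* Under $\mathbb P_\pm$, let the values $\sigma(v)$, $v\in\mathsf Z$, be independent with mean $\pm b$. By Chebyshev's inequality,

$$\mathbb P_\pm(|\bar\sigma\mp b|>b/2)\le\frac4{|\mathsf Z|b^2}\le0.01.$$

Outside this event, $\sigma$ defines a sign model. For any other $\sigma$, stop the algorithm if it attempts more than $n$ reads, and count a run that returns nothing as returning $0$.

Suppose that $b/2\le\bar\sigma\le3b/2$, so that $\omega\bar\sigma\ge1/(2T)$. For $\theta\in[0,1]$,

$$\log\frac{\pi(\theta)}{\pi(-\theta)}\ge2T\omega\bar\sigma\theta\ge\theta,$$

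and so $\pi(\theta)-\pi(-\theta)\ge(\pi(\theta)+\pi(-\theta))\tanh(\theta/2)$. By convexity of $\pi$, the function $\pi(\theta)+\pi(-\theta)$ is a non-decreasing probability density on $[0,1]$. Hence

$$\pi(\theta>0)-\pi(\theta<0)\ge\int_0^1\tanh(\theta/2)\,\mathrm d\theta=2\log\cosh\tfrac12>0.24.$$

Thus $\pi(\theta>0)\ge0.62$. By symmetry, $\pi(\theta>0)\le0.38$ when $-3b/2\le\bar\sigma\le-b/2$. The output is therefore positive with probability at least $0.59$ under $\mathbb P_+$, and at most $0.41$ under $\mathbb P_-$.

Whatever rule selects the points, reads at new points return independent signs with mean $\pm b$. The output is a function of at most $n$ such signs and of independent randomness. The Kullback-Leibler divergence between its two laws is therefore at most

$$nb\log\frac{1+b}{1-b}\le3nb^2=\frac{12n}{\kappa T},$$

where we used $b\le1/2$. Pinsker's inequality gives $0.18^2\le6n/(\kappa T)$, so $n\ge\kappa T/200$.

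*Part 2.* Let $\lambda\le2$ be the smallest gap of the kernel $\Pi$ over the finitely many sign models. We may assume $\lambda>0$. We build an algorithm to which part 1 applies.

Draw $\theta$ uniformly. Draw $z\sim\pi_\theta$ one coordinate at a time, by proposing uniform values $v$ and accepting with probability $\frac23g_{t,\theta}(v)\ge\frac13$. This takes at most $3T$ reads in expectation. The law of $(\theta,z)$ has density at most $81$ with respect to $\pi$.

Now run $j:=\lceil13/\lambda\rceil\le15/\lambda$ steps of $(\mathrm{Id}+\Pi)/2$. On centred functions, this reversible kernel has spectrum in $[0,1-\lambda/2]$. The total variation distance to $\pi$ is then at most

$$\tfrac92(1-\lambda/2)^j\le\tfrac92e^{-6.5}<0.01.$$

Abandoning the initialisation after $300T$ reads changes the law of the output by at most $0.01$, by Markov's inequality. Part 1 now gives

$$\frac{\kappa T}{200}\le300T+\frac{15n}\lambda\le\frac{600(n+T)}\lambda.$$

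This is the claim, with $C=1.2\times10^5$. ∎
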